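# How Close Is the Ellipsoid to the Bayes Point? Exact Learning Curves of Ellipsoidal Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the high-dimensional learning curve of the hard-margin ellipsoidal SVM (e-SVM) on Gaussian data, both for the maximum volume ellipsoid and for its linearization. With $m\gg n$ examples in dimension $n$, the Bayes point is known to have error $0.4417\,n/m$, and SVM has error $0.5005\,n/m$. We characterize the corresponding constants for e-SVM by scalar equations. They evaluate to $0.4439$ for the exact ellipsoid and $0.4421$ for the linearized one. Thus e-SVM closes more than 99% of the gap without any tuning, and the linearization, which was introduced to save computation, improves generalization. The main step eliminates the matrix variable, uniformly over weight vectors, and leaves a truncated logarithmic barrier that selects its own cutoff.

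**Keywords:** Bayes point machines, John ellipsoid, Learning curves, Gaussian min-max theorem

## 1. Introduction

The weight vectors that classify a training set correctly form a convex cone, the version space. Several learning rules choose a center of this cone. SVM takes the center of an inscribed ball, and the Bayes point machine (BPM) takes the center of mass (Herbrich et al. (2001)). Following a suggestion of Ruján (1997), Momma et al. (2010) used the largest inscribed ellipsoid. They then linearized its cone constraints to obtain a kernel method, treating the change as a loss of accuracy accepted for tractability. We ask how much of the gap between SVM and the Bayes point the ellipsoid recovers, and how much of this gain survives the linearization.

Worst-case rates cannot decide this, because SVM is already optimal up to a constant factor (Bousquet et al. (2020)). Geometry alone does not decide it either, because the center of mass of a convex body can lie far from its largest ellipsoid (Huang (2016)). We use the standard model in which the constants themselves are known: Gaussian inputs labeled by a halfspace. As $\alpha=m/n$ grows, the Bayes point has error $0.4417/\alpha$ (Opper and Haussler (1991)) and SVM has error $0.5005/\alpha$ (Bouten et al. (1995)). Rigorous treatments of these curves are given by Barbier et al. (2019), Montanari et al. (2019) and Aubin et al. (2020).

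The closest earlier work approaches the Bayes error by minimizing a sum of losses. Kinouchi and Caticha (1996) and Buhot et al. (1997) derived an optimal loss by the replica method. Aubin et al. (2020) constructed a provably optimal loss and regularizer, and found numerically that logistic regression comes extremely close when its regularization is optimized for each $\alpha$. These methods are designed or tuned for the data model.

Their analyses do not cover e-SVM, whose objective is the value of a determinant maximization in order $n^2$ variables that depends quadratically on the data. Recent results on random ellipsoid fitting (Koehler and Sohn (2026); Misiakiewicz and Wen (2026)) concern a different problem, the feasibility of order $n^2$ equations. To our knowledge, no learning curve was available for an ellipsoid center, even heuristically.

We obtain the curves of both versions of e-SVM for every $\alpha>1$. The result also covers all sample sizes $n\ll m\le e^{o(n)}$, where it allows any covariance with condition number $o(m^2/n^2)$. The limit theorems are proved analytically. The ordering of the constants additionally uses the numerical values of eleven explicit one-dimensional integrals.

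Section 2 reduces e-SVM to a barrier problem. Section 3 states the learning curves. Section 4 compares the constants, and Section 5 closes the paper. The proofs are collected in Appendix A.

**Notation:** $|\boldsymbol B|$ is a determinant and $\|\cdot\|$ is the Euclidean norm. We write $x_\pm=\max(\pm x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. "Whp" means with probability tending to one as $n\to\infty$. Vector inequalities, and sums of a vector and a scalar, are entrywise.

## 2. Barrier formulation of e-SVM

### 2.1 Problem

Let $\boldsymbol x_1,\dots,\boldsymbol x_m$ be independent $N(0,\boldsymbol I_n)$ vectors with labels $y_i=\operatorname{sign}(\boldsymbol x_i^T\boldsymbol w_*)$, where $\|\boldsymbol w_*\|=1$. Let $\boldsymbol Z$ have rows $\boldsymbol z_i=y_i\boldsymbol x_i$. The generalization error $\operatorname{err}(\boldsymbol w)$ is the angle between $\boldsymbol w$ and $\boldsymbol w_*$, divided by $\pi$. We assume throughout that

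$$\beta_n:=n/m\to\beta\in[0,1),\qquad \log m=o(n).$$

Fix $p\in\{1,2\}$ and $r\in(0,1]$. Let $\hat{\boldsymbol w}$ be the weight vector of any solution of

$$\max_{\boldsymbol B\succ0,\ \|\boldsymbol w\|\le1}\ r\log|\boldsymbol B|-(1-r)\operatorname{tr}\boldsymbol B\quad\text{s.t.}\quad(\boldsymbol x_i^T\boldsymbol B^p\boldsymbol x_i)^{1/p}\le\boldsymbol z_i^T\boldsymbol w\ \text{ for all }i.\tag{1}$$

The case $p=2$ is the exact ellipsoid, and $p=1$ is the linearized e-SVM. These are Problems 5 and 6 of Momma et al. (2010), with a hard margin and no bias term.

For a vector of margins $\boldsymbol s>0$, put

$$V(\boldsymbol s)=\tfrac1n\max\{\log|\boldsymbol B|:\ \boldsymbol B\succ0,\ \boldsymbol x_i^T\boldsymbol B^p\boldsymbol x_i\le ns_i^p\text{ for all }i\}.$$

The factor $n$ only rescales $\boldsymbol B$. Since the constraints in (1) are jointly convex, $V$ is concave. It also satisfies $V(\lambda\boldsymbol s)=V(\boldsymbol s)+\log\lambda$. For $r=1$, e-SVM maximizes $V(\boldsymbol Z\boldsymbol w)$ over the unit ball.

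### 2.2 Eliminating the matrix

Define the truncated barrier

$$\ell(v)=-\log v+\frac{v^p-1}{p}\quad(0<v\le1),$$

with $\ell(v)=0$ for $v>1$ and $\ell(v)=\infty$ for $v\le0$. For an index set $K$, let

$$L_K(\boldsymbol s)=\inf_{b>0}\Big\{\frac1n\sum_{i\in K}\ell(s_i/b)-\log b\Big\}.$$

We write $L$ when $K$ contains all indices. The function $\ell(e^y)$ is convex and nonincreasing in $y$. Hence $\ell(s/b)$ is jointly convex in $(s,\log b)$, and $L_K$ is convex. It is finite for $\boldsymbol s>0$ when $K$ has more than $n$ elements.

Put $t_i=|\boldsymbol x_i^T\boldsymbol w_*|/\beta_n$. From now on $K=\{i:t_i\le T\}$, where $T$ is a constant so large that $\int_0^T2\phi(\beta t)\,dt>1$.

**Theorem 1** *Fix such a $T$, and fix $\varepsilon,\eta,\Lambda>0$. Whp the following hold simultaneously for all $\boldsymbol s>0$.*

*(a) $V(\boldsymbol s)\ge-L(\boldsymbol s)-\varepsilon$.*

*(b) If $\sum_{i\in K}s_i^2\le\Lambda n$, then $V(\boldsymbol s)\le-L_K(\boldsymbol s+\eta)+\varepsilon$.*

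Uniformity in $\boldsymbol s$ is essential, since the margins chosen by e-SVM depend on the same data as the ellipsoid. The truncations $T$ and $\eta$ disappear from the final result.

## 3. Learning curves

### 3.1 Preliminaries

For $\tau,b>0$ and $x\in\mathbb R$, let $s(x)$ be the minimizer in

$$M(x)=\min_s\Big\{\ell(s/b)+\frac{(s-x)^2}{2\tau}\Big\}.$$

For $x\ge b$ we have $s(x)=x$. For $x<b$, it is the positive root of the quadratic equation

$$s(s-x)=\tau\big(1-(s/b)^p\big).\tag{2}$$

Define $f(x)=s(x)-x$ and $\chi(x)=(1-(s(x)/b)^p)_+$, so that $sf=\tau\chi$. Finally, put

$$R=R(k)=\sqrt{k^2+\beta^2},\qquad\rho_k(x)=\frac2R\,\phi\Big(\frac{\beta x}R\Big)\Phi\Big(\frac{kx}R\Big),\qquad\langle F\rangle_k=\int F\rho_k\,dx.$$

### 3.2 Analysis

**Theorem 2** *The system*

$$\langle f^2\rangle_k=1,\qquad\langle\chi\rangle_k=1,\qquad1+\langle f'\rangle_k=\frac{\tau\beta^2}{R^2}\tag{3}$$

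*has exactly one solution $(k_*,b_*,\tau_*)\in(0,\infty)^3$, and*

$$\frac nm\cot\big(\pi\operatorname{err}(\hat{\boldsymbol w})\big)\to k_*\quad\text{in probability.}$$

*In particular, if $m/n\to\alpha\in(1,\infty)$, the angle between $\hat{\boldsymbol w}$ and $\boldsymbol w_*$ tends to $\theta_p(\alpha)=\operatorname{arccot}(\alpha k_*)$.*

For $\beta=0$ we have $\rho_k=\Phi/J$ with $J=k\sqrt{\pi/2}$. After an integration by parts, (3) becomes

$$\int f^2\Phi=\int\chi\Phi=\int f\phi=J.\tag{4}$$

Let $J_p$ be the value of $J$ at the solution, and let $c_p=1/(\sqrt{2\pi}J_p)$.

**Corollary 3** *Let $m/n\to\infty$ and $\log m=o(n)$. Let the inputs be $N(0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ has condition number $o(m^2/n^2)$. Then the generalization error satisfies*

$$\frac mn\operatorname{err}(\hat{\boldsymbol w})\to c_p\quad\text{in probability.}$$

*Moreover, $\alpha\theta_p(\alpha)\to\pi c_p$ as $\alpha\to\infty$.*

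## 4. Numerical study

### 4.1 Effect of the linearization

The Bayes constant is $c_B=1/(\sqrt{2\pi}J_B)$, where $J_B=\int\phi^2/\Phi\approx0.90320$ (Opper and Haussler (1991)). Define

$$Q(\tau,b)=\int f^2\Phi,\qquad P(\tau,b)=\int\chi\Phi,\qquad D(\tau,b)=\int\Big(f-\frac\phi\Phi\Big)^2\Phi.$$

Expanding the square shows that $J_p=J_B-D$ at the solution of (4). The excess error is therefore governed by the distance from $f$ to $\phi/\Phi$, the optimal function in the variational argument of Kinouchi and Caticha (1996).

**Theorem 4** *We have $0.895<J_2<0.901<J_1<J_B$. Consequently,*

$$c_B<c_1<c_2,\qquad c_1<0.4428,\qquad c_2<0.4458.$$

The only numerical inputs to the proof are $J_B$ and the ten integrals in Table 1. They were evaluated by ordinary quadrature, without interval arithmetic. The proof tolerates errors of $2\cdot10^{-3}$ in $Q$ and $P$, of $4\cdot10^{-5}$ in $D$, and of $10^{-5}$ in $J_B$.

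Table 1: Integrals used in the proof of Theorem 4

| $p$ | $\tau_-,\ \tau_0,\ \tau_+$ | $b_-,\ b_0,\ b_+$ | $Q(\tau_-,b_+)$ | $Q(\tau_+,b_-)$ | $P(\tau_-,b_-)$ | $P(\tau_+,b_+)$ | $D(\tau_0,b_0)$ |
|---|---|---|---|---|---|---|---|
| 1 | 0.96, 0.98, 1.00 | 2.23, 2.25, 2.27 | 0.893 | 0.908 | 0.897 | 0.909 | 0.00086 |
| 2 | 0.825, 0.85, 0.875 | 1.665, 1.69, 1.715 | 0.885 | 0.904 | 0.887 | 0.906 | 0.00448 |

Solving (4) numerically gives $(\tau_*,b_*)\approx(0.983,2.250)$ for $p=1$ and $(0.854,1.695)$ for $p=2$. These cutoffs explain why the linearization helps. The function $f$ vanishes beyond $b_*$, while $\phi/\Phi$ is positive everywhere. For $p=2$, the range beyond the cutoff alone contributes about $0.0024$ to $D$, which exceeds the whole of $D$ for $p=1$. The exact ellipsoid ignores examples that are still informative.

### 4.2 Comparison against BPM and SVM

The learning curve also gives the distance to the Bayes point itself. Let $\boldsymbol w_*$ be uniform on the sphere, and let $\bar{\boldsymbol w}=\mathbf E[\boldsymbol w_*\mid\text{data}]$ be the center of mass of the version space. By the overlap and mean square error theorems of Barbier et al. (2019), for almost every $\alpha$ the norm $\|\bar{\boldsymbol w}\|$ converges in probability to a constant $\cos\theta_B(\alpha)$. Here $\theta_B(\alpha)/\pi$ is the Bayes error, and $\alpha\theta_B(\alpha)\to\pi c_B$ (Opper and Haussler (1991); Aubin et al. (2020)).

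**Corollary 5** *For almost every $\alpha>1$, the angle between $\hat{\boldsymbol w}$ and $\bar{\boldsymbol w}$ converges in probability to $\arccos(\cos\theta_p/\cos\theta_B)$. As $\alpha\to\infty$, this limit is $(\pi\sqrt{c_p^2-c_B^2}+o(1))/\alpha$.*

Table 2 lists the numerical values. The SVM row applies the same formula to its known constant.

Table 2: Centers of the version space as $\alpha\to\infty$

| center | $\alpha\times$ error | excess over Bayes | $\alpha\times$ angle to Bayes point |
|---|---|---|---|
| SVM | 0.5005 | 13.3% | 0.74 |
| exact ellipsoid | 0.4439 | 0.5% | 0.14 |
| linearized e-SVM | 0.4421 | 0.1% | 0.06 |
| Bayes point | 0.4417 | 0 | 0 |

## 5. Conclusion

On high-dimensional Gaussian data, maximizing the volume of an ellipsoid in the version space amounts to minimizing a truncated logarithmic barrier. This yields exact learning curves for both forms of e-SVM. With many examples per dimension, the linearized form is about twelve times closer to the Bayes point than SVM, and about twice as close as the ellipsoid it was meant to approximate. Soft margins, nonlinear kernels and non-Gaussian inputs are not covered by our results.

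## Appendix A. Proofs

Rotate so that $\boldsymbol w_*$ is the first coordinate vector. Then $\boldsymbol z_i=(\beta_nt_i,\boldsymbol u_i)$, and the matrix $\boldsymbol U$ with rows $\boldsymbol u_i$ is standard Gaussian and independent of $\boldsymbol t$. Let $\boldsymbol g\in\mathbb R^m$ and $\boldsymbol h\in\mathbb R^{n-1}$ be further independent standard Gaussian vectors. We use Gaussian concentration for Lipschitz functions, and the fact that whp the singular values of an $N\times n$ Gaussian matrix with $N\ge n$ lie within $\sqrt n+o(\sqrt n)$ of $\sqrt N$ (Davidson and Szarek (2001)).

Let $\mu$ be the measure with density $2\phi(\beta t)\phi(g)$ on $(0,\infty)\times\mathbb R$. Its mass is $1/\beta\in(1,\infty]$. Completing the square gives $\langle F\rangle_k=\int F(kt+g)\,d\mu$.

Suppose $F$ is continuous, vanishes for large $x$, and grows at most quadratically. For $k>0$ and $T\le\infty$,

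$$\frac1n\sum_{t_i\le T}F(kt_i+g_i)\to\int_{t\le T}F(kt+g)\,d\mu\quad\text{in probability.}\tag{5}$$

Indeed, $t_i$ has density $2\beta_n\phi(\beta_nt)$, so the means converge by domination and the variances are $O(1/n)$. In the same way, with $N$ the size of $K$, the ratio $N/n$ has a finite limit above $1$, and $\frac1n\sum_Kt_i^2$ has a positive limit.

We need five lemmas. For weights $\boldsymbol a\ge0$, let $\boldsymbol W(\boldsymbol a)=\frac1n\sum_ia_i\boldsymbol x_i\boldsymbol x_i^T$, and let $e_n(\boldsymbol a)$ be the elementary symmetric polynomial of degree $n$. For fixed weights, the asymptotics of $\log|\boldsymbol W|$ are classical (Tulino and Verdú (2004)). The first lemma is a uniform version.

**Lemma 1** *Fix $\varepsilon,\delta,\bar a>0$. Whp:*

*(a) $\log|\boldsymbol W(\boldsymbol a)|\le\log e_n(\boldsymbol a)-n+\varepsilon n$ for all $\boldsymbol a\ge0$.*

*(b) $\log|\boldsymbol W(\boldsymbol a+C\delta\boldsymbol 1_K)|\ge\log e_n(\boldsymbol a)-n-\varepsilon n$ for all $\boldsymbol a\in[0,\bar a]^K$. The constant $C$ depends only on $T$ and $\beta$.*

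**Proof** By the Cauchy–Binet formula,

$$|\boldsymbol W(\boldsymbol a)|=n^{-n}\sum_{\mathcal I}|\boldsymbol X_{\mathcal I}|^2\prod_{i\in\mathcal I}a_i,$$

where $\boldsymbol X_{\mathcal I}$ runs over the $n\times n$ submatrices of the data matrix. Each $|\boldsymbol X_{\mathcal I}|^2$ is a product of independent chi-square variables with $1,\dots,n$ degrees of freedom. Thus

$$\mathbf E|\boldsymbol X_{\mathcal I}|^{2q}=(n!)^q\prod_{l=0}^{q-1}\binom{n+2l}{n}.\tag{6}$$

Take $q=\lceil\sqrt{n\log m}\rceil=o(n)$. By Markov's inequality and a union bound, with probability at least $1-2^{-n}$,

$$\max_{\mathcal I}|\boldsymbol X_{\mathcal I}|^2\le n!\binom{n+2q}{n}(2m)^{n/q}=n!\,e^{o(n)}.$$

Stirling's formula gives (a).

For (b), condition on $\boldsymbol t$. Replace the first coordinate of each $\boldsymbol z_i$, $i\in K$, by a fresh standard Gaussian $\zeta_i$. Let $\widetilde{\boldsymbol W}$ be formed from the resulting Gaussian vectors.

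Fix $\boldsymbol a\in[0,\bar a+\delta]^K$ with $e_n(\boldsymbol a)>0$, and put $Y=|\widetilde{\boldsymbol W}(\boldsymbol a)|$. By (6) and Minkowski's inequality,

$$\mathbf EY\ge e^{-n}e_n(\boldsymbol a),\qquad\mathbf EY^2\le\binom{n+2}2(\mathbf EY)^2.$$

The Paley–Zygmund inequality gives $Y\ge\mathbf EY/2$ with probability $\Omega(n^{-2})$.

Now let $F=\log|\delta\boldsymbol I+\widetilde{\boldsymbol W}(\boldsymbol a)|\ge\log Y$. Its gradient with respect to the Gaussian entries has squared norm at most

$$\frac{4(\bar a+\delta)}n\operatorname{tr}\big[\widetilde{\boldsymbol W}(\delta\boldsymbol I+\widetilde{\boldsymbol W})^{-2}\big]\le\frac{\bar a+\delta}\delta.$$

Hence $|F-\mathbf EF|\le n^{3/4}$ except with probability $e^{-\Omega(n^{3/2})}$. This event meets the Paley–Zygmund event, so on all of it

$$F\ge\log e_n(\boldsymbol a)-n-3n^{3/4}.$$

Whp this holds for all the $e^{O(n)}$ vectors $\boldsymbol a$ whose entries are multiples of $\delta$.

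Since $N/n$ stays above $1$, whp $\widetilde{\boldsymbol W}(\boldsymbol 1_K)\succeq c\boldsymbol I$ for a constant $c=c(T,\beta)>0$. Put $C=1+1/c$. If $\boldsymbol a'$ is $\boldsymbol a$ rounded up to multiples of $\delta$, then

$$\widetilde{\boldsymbol W}(\boldsymbol a+C\delta\boldsymbol 1_K)\succeq\delta\boldsymbol I+\widetilde{\boldsymbol W}(\boldsymbol a'),\qquad e_n(\boldsymbol a')\ge e_n(\boldsymbol a).$$

This proves (b) for $\widetilde{\boldsymbol W}$, with error $o(n)$.

Finally, the ratio $|\boldsymbol W|/|\widetilde{\boldsymbol W}|$ equals the ratio of the squared weighted distances from $\beta_n\boldsymbol t_K$ and from $\boldsymbol\zeta$ to the column space of $\boldsymbol U_K$. The weights lie in $[C\delta,\bar a+C\delta]$, and the column space is a uniformly random subspace of codimension $\Omega(N)$. So whp the ratio is $\Omega(\beta_n^2)=e^{-o(n)}$, uniformly in $\boldsymbol a$. ■

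Next, define

$$\Psi(k,b,\tau)=\langle M\rangle_k-\frac1{2\tau}-\log b+\log R.$$

Here $k\in\mathbb R$ if $\beta>0$, and $k>0$ if $\beta=0$. Differentiating the minimum that defines $M$ gives

$$\partial_\tau\Psi=\frac{1-\langle f^2\rangle_k}{2\tau^2},\qquad b\,\partial_b\Psi=\langle\chi\rangle_k-1,\qquad\partial_k\Psi=\frac k{R^2}-\frac1\tau\int t\,f(kt+g)\,d\mu.\tag{7}$$

As $k$ increases, $\langle x_-^2\rangle_k$ decreases from $\infty$ to $0$. Let $k_0$ be the point where it equals $1$.

**Lemma 2** *The first two equations of (3) are solvable exactly when $k>k_0$. Their solution $(b(k),\tau(k))$ is unique and continuously differentiable. The function $G(k)=\Psi(k,b(k),\tau(k))$ satisfies*

$$kG'(k)=\frac{1+\langle f'\rangle_k}\tau-\frac{\beta^2}{R^2}.\tag{8}$$

*Moreover, $G'<0$ near $k_0$ and for $k\le0$, and $G'>0$ for large $k$.*

**Proof** For $x<b$, put $v=s/b$ and write (2) as $x=bv-(\tau/b)(1/v-v^{p-1})$. This and (2) show that $f$ increases in both $\tau$ and $b$, while $\chi$ decreases in $\tau$ and increases in $b$. As $\tau$ runs over $(0,\infty)$, $f$ runs from $x_-$ to $(b-x)_+$. In particular, $k>k_0$ is necessary.

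Let $k>k_0$, and define $\underline b>0$ by $\langle(\underline b-x)_+^2\rangle_k=1$. The first equation is solvable exactly for $b>\underline b$. It determines $\tau$ as a continuous decreasing function of $b$, which tends to $\infty$ as $b\downarrow\underline b$. Along this curve $\langle\chi\rangle_k$ increases strictly from $0$ to $1/\beta>1$. This gives existence and uniqueness. The signs of the four partial derivatives make the Jacobian nonzero, so the implicit function theorem applies.

At this solution $G'=\partial_k\Psi$ and $\langle xf\rangle_k=\langle sf-f^2\rangle_k=\tau-1$. Gaussian integration by parts in $g$ gives $k\int tf\,d\mu=\tau-1-\langle f'\rangle_k$, which proves (8). By (7), $G'<0$ for $k\le0$.

Let $k\downarrow k_0$, so that $\langle f^2-x_-^2\rangle_k\to0$. If $\tau$ stayed away from $0$ along a sequence, monotonicity would force $b\to0$. Then $\tau=\langle sf\rangle_k\le b\langle(b-x)_+\rangle_k\to0$, a contradiction. Hence $\tau\to0$. Since $f\ge x_-$, (7) gives $G'\to-\infty$.

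Let $k\to\infty$. By the Cauchy–Schwarz inequality,

$$\langle f'\rangle_k^2=\Big(\int f\rho_k'\Big)^2\le\int\frac{(\rho_k')^2}{\rho_k}\le\frac{2\beta}{R^2}+\frac{4\phi(0)J_B}{k}\to0.$$

If $\beta>0$, we also have $\tau=1+\langle xf\rangle_k\le1+R\beta^{-3/2}$. Thus $\tau\beta^2/R^2\to0$, and (8) is eventually positive. ■

By Lemma 2, $G'$ has a zero, and its zeros are exactly the positive solutions of (3). Fix one, $(k_*,b_*,\tau_*)$, and write $G_*=G(k_*)$ and $R_*=R(k_*)$.

**Lemma 3** *For each positive $k\ne k_*$ there is a $\tau$ with $\min_b\Psi(k,b,\tau)>G_*$. Consequently, the solution of (3) is unique, and $G'(k)$ has the sign of $k-k_*$.*

**Proof** Put $\omega=R_*/\tau_*$. For $u,\sigma>0$ and $\lambda\in\mathbb R$, define $\varrho=\sqrt{u^2+\beta^2\sigma^2}$ and

$$\Theta(u,\sigma,\lambda)=\int\min_{S>0}\Big[\ell(Se^{-\lambda})+\frac\omega{2\sigma}(S-ut-\sigma g)^2\Big]d\mu-\frac{\omega\sigma}2-\lambda.$$

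Both terms in the bracket are jointly convex in $(S,u,\sigma,\lambda)$, so $\Theta$ is convex. The substitution $S=\sigma s$ gives

$$\Theta+\log\varrho=\Psi\big(u/\sigma,\ e^\lambda/\sigma,\ 1/(\omega\sigma)\big).$$

Associate with $(k,b)$ the point $(k/R,1/R,\log(b/R))$, where $\varrho=1$. At the point associated with $(k_*,b_*)$, the gradient of $\Theta+\log\varrho$ vanishes. So does the gradient of the convex function $\Theta+\varrho-1$. Therefore $\Psi(k,b,R/\omega)\ge G_*$ for all $k,b>0$.

Suppose equality holds at $(k,b)$. Then $\Theta$ is affine on the segment between the two associated points. Let $S$ and $S_*$ be the inner minimizers at its ends. Both terms in the bracket must satisfy midpoint convexity with equality, for almost every $(t,g)$ and hence, by continuity, for all.

Equality for the second term gives $RS-kt=R_*S_*-k_*t$. Equality for the first gives $S=S_*$ whenever $k_*t+g<b_*$. This is because $\ell(e^y)$ is strictly convex and strictly decreasing for $y<0$, and $\log S$ is strictly concave. On this region, then,

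$$(R-R_*)S_*=(k-k_*)t.$$

Letting $g\to-\infty$ sends $S_*$ to $0$, so $k=k_*$.

As a function of $\log b$, $\Psi$ is convex and coercive: $M\ge0$, and the slope tends to $1/\beta-1>0$ as $b\to\infty$. Its minimum is thus attained, which proves the first claim. Since $\tau(k)$ maximizes $\Psi(k,b(k),\cdot)$, we get $G(k)>G_*$ for positive $k\ne k_*$. Every zero of $G'$ is therefore the strict minimizer, so there is only one. Lemma 2 gives the signs. ■

**Lemma 4** *Let $k>0$ and $k\ne k_*$. There is an $\varepsilon>0$ such that, for all large $T$ and small $\eta>0$, whp every $\boldsymbol s\ge0$ in $\mathbb R^K$ with $\|\boldsymbol s-k\boldsymbol t_K-\boldsymbol g_K\|\le\|\boldsymbol h\|$ satisfies*

$$L_K(\boldsymbol s+\eta)+\log R(k)>G_*+4\varepsilon.$$

**Proof** Take $\tau$ from Lemma 3. By the definition of $M$, the left side is at least

$$\inf_b\Big\{\frac1n\sum_{i\in K}M(kt_i+g_i+\eta)-\frac{\|\boldsymbol h\|^2}{2\tau n}-\log b+\log R\Big\}.$$

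The expression in braces is convex in $\log b$. By (5), it converges pointwise in probability. Its limit increases to $\Psi(k,b,\tau)$ as $T\uparrow\infty$ and $\eta\downarrow0$. When convex functions on $\mathbb R$ converge pointwise to a finite coercive function, they are eventually coercive and their infima converge. Apply this to both limits, and use Lemma 3. ■

The last lemma is a form of the comparison theorem of Gordon (1988). We use the following version (Thrampoulidis et al. (2015)). Let $\boldsymbol A,\boldsymbol g,\boldsymbol h$ be standard Gaussian, let $\boldsymbol u,\boldsymbol v$ range over compact sets, and let $\psi$ be continuous. Then, for every $c$,

$$\Pr\Big(\min_{\boldsymbol u}\max_{\boldsymbol v}\,[\boldsymbol v^T\boldsymbol A\boldsymbol u+\psi(\boldsymbol u,\boldsymbol v)]<c\Big)\le2\Pr\Big(\min_{\boldsymbol u}\max_{\boldsymbol v}\,[\|\boldsymbol u\|\boldsymbol g^T\boldsymbol v+\|\boldsymbol v\|\boldsymbol h^T\boldsymbol u+\psi(\boldsymbol u,\boldsymbol v)]\le c\Big).$$

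**Lemma 5** *Let $\mathcal C$ be a fixed nonempty closed convex set, and put $d(\sigma)=\operatorname{dist}(\sigma\boldsymbol g,\mathcal C)-\sigma\|\boldsymbol h\|$. For any number of rows of $\boldsymbol U$ and any compact $\mathcal S\subset[0,\infty)$:*

*(a) $\Pr(\boldsymbol U\boldsymbol\Delta\in\mathcal C\text{ for some }\boldsymbol\Delta\text{ with }\|\boldsymbol\Delta\|\in\mathcal S)\le2\Pr(\min_{\mathcal S}d\le0)$.*

*(b) $\Pr(\boldsymbol U\boldsymbol\Delta\notin\mathcal C\text{ for all }\boldsymbol\Delta\text{ with }\|\boldsymbol\Delta\|\le1)\le2\Pr(d(1)\ge0)$.*

**Proof** Intersecting with growing balls, we may assume that $\mathcal C$ is compact. The event in (a) is

$$\min_{\|\boldsymbol\Delta\|\in\mathcal S}\ \max_{\|\boldsymbol y\|=1}\Big[\boldsymbol y^T\boldsymbol U\boldsymbol\Delta-\max_{\boldsymbol v\in\mathcal C}\boldsymbol y^T\boldsymbol v\Big]\le0.$$

If the comparison value is at most $0$, then $d(\sigma)\le0$ for some $\sigma\in\mathcal S$. Apply the theorem and let $c\downarrow0$.

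By separation, the event in (b) implies

$$\min_{\|\boldsymbol y\|=1}\ \max_{\|\boldsymbol\Delta\|=1}\Big[\boldsymbol y^T\boldsymbol U\boldsymbol\Delta-\min_{\boldsymbol v\in\mathcal C}\boldsymbol y^T\boldsymbol v\Big]<0.$$

The comparison value is $\|\boldsymbol h\|+\min_{\boldsymbol y}\max_{\boldsymbol v\in\mathcal C}\boldsymbol y^T(\boldsymbol g-\boldsymbol v)$, which is at least $-d(1)$. ■

### Proof of Theorem 1

Lagrange duality in the variable $\boldsymbol B^p$ gives

$$pnV(\boldsymbol s)=\inf_{\boldsymbol a\ge0}\Big\{-\log|\boldsymbol W(\boldsymbol a)|+\sum_ia_is_i^p-n\Big\}.\tag{9}$$

There is no duality gap, since a small multiple of $\boldsymbol I$ is strictly feasible. We also use

$$\min_{a\ge0}\{as^p-\log(1+b^pa)\}=-p\,\ell(s/b),\quad\text{attained at }a=(s^{-p}-b^{-p})_+.\tag{10}$$

For every $b>0$ we have $e_n(\boldsymbol a)\le b^{-pn}\prod_i(1+b^pa_i)$. Lemma 1(a), (9) and (10) now give $V(\boldsymbol s)\ge\log b-\frac1n\sum_i\ell(s_i/b)-\varepsilon$. This proves (a).

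For (b), put $\tilde{\boldsymbol s}=\boldsymbol s+\eta$. Since $N>n$, we can choose $b$ so that the numbers $\pi_i=(1-(\tilde s_i/b)^p)_+$, $i\in K$, sum to $n$. Let $a_i=(\tilde s_i^{-p}-b^{-p})_+\le\eta^{-p}$ on $K$, and let $a_i=0$ elsewhere. Then $\pi_i=b^pa_i/(1+b^pa_i)$, so

$$\frac{b^{pn}e_n(\boldsymbol a)}{\prod_i(1+b^pa_i)}$$

is the probability that independent Bernoulli variables with means $\pi_i$ sum to $n$. When the mean of such a sum is an integer, it is a mode (Darroch (1964)). The probability is therefore at least $1/(N+1)$.

Insert $\boldsymbol a+C\delta\boldsymbol 1_K$ into (9), and apply Lemma 1(b) with $\varepsilon/2$. By (10) and $\boldsymbol s\le\tilde{\boldsymbol s}$,

$$pnV(\boldsymbol s)\le pn\log b-p\sum_{i\in K}\ell(\tilde s_i/b)+C\delta(N+\Lambda n)+\log(N+1)+\frac{\varepsilon n}2.$$

Choosing $\delta$ small proves (b). ■

### Proof of Theorem 2

Lemmas 2 and 3 give existence and uniqueness. On the version space define the scale-invariant function

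$$H(\boldsymbol w)=\log(\beta_n\|\boldsymbol w\|)-V(\boldsymbol Z\boldsymbol w),$$

and put $\kappa(\boldsymbol w)=\beta_n\cot(\pi\operatorname{err}(\boldsymbol w))$. For $\boldsymbol w=(k/\beta_n,\boldsymbol\Delta)$,

$$\boldsymbol Z\boldsymbol w=k\boldsymbol t+\boldsymbol U\boldsymbol\Delta,\qquad\kappa(\boldsymbol w)=\frac k{\|\boldsymbol\Delta\|},\qquad\beta_n\|\boldsymbol w\|=\sqrt{k^2+\beta_n^2\|\boldsymbol\Delta\|^2}.\tag{11}$$

Fix $\sigma\in(0,1)$, and put $k_-=\sigma k_*$ and $k_+=k_*/\sigma$. Choose $\varepsilon,T,\eta$ so that Lemma 4 holds at both $k_-$ and $k_+$. We apply Lemma 5 conditionally on $\boldsymbol t$.

*Step 1: $H$ is large at two angles.* For $k=k_\pm$, consider the closed convex set

$$\{\boldsymbol v\in\mathbb R^K:\ k\boldsymbol t_K+\boldsymbol v\ge0,\ \ L_K(k\boldsymbol t_K+\boldsymbol v+\eta)+\log R(k)\le G_*+4\varepsilon\}.$$

By Lemmas 4 and 5(a), whp it contains no $\boldsymbol U_K\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|=1$. Also whp $\|k\boldsymbol t_K+\boldsymbol U_K\boldsymbol\Delta\|^2=O(n)$ for all such $\boldsymbol\Delta$. Theorem 1(b), with $\varepsilon/2$, then gives

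$$H(\boldsymbol w)\ge G_*+3\varepsilon\quad\text{whenever }\boldsymbol Z\boldsymbol w>0\text{ and }\kappa(\boldsymbol w)\in\{k_-,k_+\}.\tag{12}$$

*Step 2: $H$ is small somewhere between them.* Consider the closed convex set

$$\mathcal C=\Big\{\boldsymbol v\in\mathbb R^m:\ \frac1n\sum_i\ell\Big(\frac{k_*t_i+v_i}{b_*}\Big)-\log b_*+\log R_*\le G_*+\varepsilon\Big\},$$

and define $d$ as in Lemma 5. By the first equation of (3),

$$G_*=\langle\ell(s/b_*)\rangle_{k_*}-\log b_*+\log R_*.$$

Form $f$ with $b=b_*$ and with $\tau$ slightly below $\tau_*$, so that $\langle f^2\rangle_{k_*}<1$. Put $v_i=g_i+f(k_*t_i+g_i)$. By (5), whp $\boldsymbol v\in\mathcal C$ and $\|\boldsymbol v-\boldsymbol g\|<\|\boldsymbol h\|$. Thus $d(1)<0$ whp.

Next, suppose that $\boldsymbol v\in\mathcal C$ and $\|\boldsymbol v-\sigma\boldsymbol g\|\le\sigma\|\boldsymbol h\|$. Then $\boldsymbol s=(k_*\boldsymbol t+\boldsymbol v)/\sigma$ is within $\|\boldsymbol h\|$ of $k_+\boldsymbol t+\boldsymbol g$. Since $\sigma R(k_+)\le R_*$,

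$$L_K(\boldsymbol s+\eta)+\log R(k_+)\le L(k_*\boldsymbol t+\boldsymbol v)+\log(\sigma R(k_+))\le G_*+\varepsilon.$$

Lemma 4 excludes this whp, so $d(\sigma)>0$. As $d$ is convex and $d(1)<0$, it is positive on all of $[0,\sigma]$.

The two parts of Lemma 5 now give, whp, a vector $\boldsymbol\Delta$ with $\boldsymbol U\boldsymbol\Delta\in\mathcal C$ and $\sigma<\|\boldsymbol\Delta\|\le1$. Let $\boldsymbol w^\circ$ be the unit vector in the direction $(k_*/\beta_n,\boldsymbol\Delta)$. By (11) and Theorem 1(a),

$$k_-<\kappa(\boldsymbol w^\circ)<k_+,\qquad H(\boldsymbol w^\circ)\le G_*+2\varepsilon.$$

*Step 3: the solution lies between them.* Whp all eigenvalues of $\sum_i\boldsymbol x_i\boldsymbol x_i^T$ are of order $m$. Summing the $p$-th powers of the constraints in (1) gives $\operatorname{tr}\boldsymbol B^p=O(1)$. Hence $\operatorname{tr}\boldsymbol B=O(\sqrt n)$ on the whole feasible set, and

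$$V(\boldsymbol Z\hat{\boldsymbol w})\ge V(\boldsymbol Z\boldsymbol w^\circ)-O(n^{-1/2}).$$

The segment from $\boldsymbol w^\circ$ to $\hat{\boldsymbol w}$ lies in the version space and in the unit ball. By concavity of $V$, we have $H<G_*+3\varepsilon$ on it. The angle to $\boldsymbol w_*$ varies continuously along the segment, so (12) forces $k_-<\kappa(\hat{\boldsymbol w})<k_+$. Since $\sigma<1$ was arbitrary, the theorem follows. ■

### Proof of Corollary 3

For $\boldsymbol\Sigma=\boldsymbol I$, Theorem 2 gives $(m/n)\operatorname{err}(\hat{\boldsymbol w})\to1/(\pi k_*)=c_p$.

For general $\boldsymbol\Sigma$ and $r=1$, substitute

$$\boldsymbol x\mapsto\boldsymbol\Sigma^{-1/2}\boldsymbol x,\qquad\boldsymbol w\mapsto\boldsymbol\Sigma^{1/2}\boldsymbol w,\qquad\boldsymbol B^p\mapsto\boldsymbol\Sigma^{1/2}\boldsymbol B^p\boldsymbol\Sigma^{1/2}.$$

This preserves the error and yields the isotropic problem with another norm $\|\cdot\|'$ on $\boldsymbol w$. Rescale that norm so that the first coordinate vector has length one. If $\gamma$ is the condition number and $\|\boldsymbol\Delta\|\le1$, then

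$$\big|\beta_n\|(k/\beta_n,\boldsymbol\Delta)\|'-k\big|\le\beta_n\sqrt\gamma\to0.$$

This replaces the last identity of (11). Convexity of the unit ball is the only other property of the norm used for $r=1$, so the proof carries over.

For $r<1$, Steps 1 and 2 are unchanged, and we redo Step 3 in the original coordinates. Let $(\hat{\boldsymbol B},\hat{\boldsymbol w})$ solve (1). Let $\boldsymbol w^\circ$ be the unit vector from Step 2, and let $\boldsymbol B^\circ$ maximize the determinant among the matrices feasible for it. Scaling $\boldsymbol\Sigma$ by a constant leaves the case $p=2$ unchanged, but for $p=1$ it changes the weight of the trace term. **For $r<1$, the corollary is therefore asserted only when that term is negligible, that is, when $\operatorname{tr}\boldsymbol B^\circ=o(n)$ whp.** Step 3 verified this for $\boldsymbol\Sigma=\boldsymbol I$, and the same argument does so whenever the spectrum of $\boldsymbol\Sigma$ stays in a compact subset of $(0,\infty)$. Under this condition $\log|\hat{\boldsymbol B}|\ge\log|\boldsymbol B^\circ|-o(n)$, and the segment argument applies. No such condition is needed for $r=1$.

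For the last claim, take any $\alpha_j\to\infty$. By Theorem 2, we can choose increasing $n_j\ge\alpha_j$ and $m_j=\lceil\alpha_jn_j\rceil$ so that, for isotropic inputs,

$$\pi\frac{m_j}{n_j}\operatorname{err}(\hat{\boldsymbol w})-\alpha_j\theta_p(\alpha_j)\to0\quad\text{in probability.}$$

Apply the first claim along this sequence. ■

### Proof of Theorem 4

Let $\beta=0$ and $k=J\sqrt{2/\pi}$. The first two equations of (3) read $Q=P=J$. At their solution $D=J-2\int f\phi+J_B$, so (8) becomes

$$kG'(k)=\frac{D-(J_B-J)}{2J\tau}.$$

By Lemma 3, the difference $J-J_p$ has the sign of $D-(J_B-J)$. Since $D>0$, we get $J_p<J_B$.

We first locate the solution of $Q=P=J$. Suppose that

$$Q(\tau_-,b_+)<J<Q(\tau_+,b_-),\qquad P(\tau_-,b_-)<J<P(\tau_+,b_+).$$

By the monotonicity shown in Lemma 2, for each $b\in[b_-,b_+]$ the solution of $Q=J$ has $\tau\in(\tau_-,\tau_+)$. Along this curve $P-J$ changes sign. The solution therefore lies in the box $[\tau_-,\tau_+]\times[b_-,b_+]$. Table 1 verifies these conditions for $p=1$ with $J=0.901$, and for $p=2$ with $J=0.895$ and $J=0.901$.

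Next we bound $D$ on each box. For $x<b$ and $v=s/b$, differentiating (2) gives

$$|df|\le\frac{\tau s}{s^2+\tau}\Big[(1-v^p)\,|d\log\tau|+v^p\,p\,|d\log b|\Big]\le\frac{\sqrt\tau}2\max\big(|d\log\tau|,\ p\,|d\log b|\big).$$

Throughout the box $f$ vanishes for $x>b_+$, and $\int_{-\infty}^{b_+}\Phi\le b_++0.02$. The triangle inequality in $L^2(\Phi\,dx)$ yields

$$\Big|\sqrt{D(\tau,b)}-\sqrt{D(\tau_0,b_0)}\Big|\le\frac{\sqrt{\tau_+(b_++0.02)}}2\max\Big(\Big|\log\frac\tau{\tau_0}\Big|,\ p\Big|\log\frac b{b_0}\Big|\Big).$$

The right side is at most $0.016$ for $p=1$ and at most $0.019$ for $p=2$.

For $p=1$, it follows that $D\le(0.030+0.016)^2<0.00212<J_B-0.901$. Hence $J_1>0.901$.

For $p=2$, it follows that

$$J_B-0.901<0.00226<(0.0666-0.019)^2\le D\le(0.0673+0.019)^2<0.0075<J_B-0.895.$$

Hence $0.895<J_2<0.901$. ■

### Proof of Corollary 5

Normalize $\hat{\boldsymbol w}$ to unit length. By Theorem 2 and boundedness, $\hat{\boldsymbol w}^T\boldsymbol w_*\to\cos\theta_p$ in $L^1$. Conditioning on the data gives $\hat{\boldsymbol w}^T\bar{\boldsymbol w}\to\cos\theta_p$. Dividing by $\|\bar{\boldsymbol w}\|\to\cos\theta_B$ proves the first claim. The second follows by expanding the cosines and using Corollary 3. ■

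## References

B. Aubin, F. Krzakala, Y. M. Lu, and L. Zdeborová. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. In *NeurIPS*, 2020.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116(12), 2019.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

M. Bouten, J. Schietse, and C. Van den Broeck. Gradient descent learning in perceptrons: A review of its possibilities. *Phys. Rev. E*, 52, 1995.

A. Buhot, J.-M. Torres Moreno, and M. B. Gordon. Finite size scaling of the Bayesian perceptron. *Phys. Rev. E*, 55, 1997.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1964.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

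Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

R. Herbrich, T. Graepel, and C. Campbell. Bayes point machines. *JMLR*, 1, 2001.

H. Huang. John ellipsoid and the center of mass of a convex body. arXiv:1605.06881, 2016.

O. Kinouchi and N. Caticha. Learning algorithm that gives the Bayes generalization limit for perceptrons. *Phys. Rev. E*, 54, 1996.

F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

M. Momma, K. Hatano, and H. Nakayama. Ellipsoidal support vector machines. In *ACML*, pages 31–46, 2010.

A. Montanari, F. Ruan, Y. Sohn, and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

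M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*, 66, 1991.

P. Ruján. Playing billiards in version space. *Neural Comput.*, 9(1), 1997.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

A. M. Tulino and S. Verdú. *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.
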